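# IMPROVEMENT SETS THAT GIVE STABLE SOLUTION MAPPINGS IN CONVEX AND CONVEXLIKE VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Duoc and Thuy proved that the Benson weakly efficient solution mapping of a generalized convex problem is continuous for the improvement sets $k_0+K$, $k_0\in\operatorname{int}K$. We ask which improvement sets have this property, for a solid ordering cone $K$, compact feasible sets and $K$-continuous objectives. To an arbitrary, possibly nonconvex, improvement set $E$ we attach numbers $\kappa_E(\rho)$, $\rho>0$, defined by finite matrix games. If all of them are positive, continuity holds for a class of convexlike problems containing that of Anh, Duoc and Thuy. If one is negative, continuity fails for a linear objective. Positivity is necessary and sufficient for a uniform Lipschitz estimate for convex problems, and the best constant is then $1/\kappa_E(\rho)$. In the borderline case continuity may hold or fail. We characterize it through strict co-radiance when $E$ is convex, contained in $K$, or planar.

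**Keywords.** Benson weakly efficient solution; Improvement set; Co-radiant set; Lower semicontinuity; Lipschitz stability.

**2020 Mathematics Subject Classification.** 49K40, 90C29, 90C31.

## 1. INTRODUCTION

Improvement sets allow exact and approximate solutions of vector optimization problems to be treated together. They were introduced by Chicco et al. [2] and carried over to general ordered spaces by Gutiérrez et al. [3], who had earlier used co-radiant sets for the same purpose [4]. Zhao and Yang [5] developed the corresponding Benson efficiency.

The stability of these solutions has been studied from several sides. Zhao and Yang [6] and Lalitha and Chatterjee [7] proved set convergence results, and Mao et al. [8] treated parametric set optimization. Han and Zhao [9] obtained semicontinuity and Lipschitz properties of $E$-optimal point mappings by scalarization and density arguments. More recently, Zhou et al. [10] considered equilibrium problems with free-disposal sets, Peng et al. [11] studied stability and well-posedness in set optimization, and Han [12] gave existence theorems without compactness. On the quantitative side, the basic result is the Lipschitz estimate of Attouch and Wets [13] for $\varepsilon$-minimizers of convex functions. Anh et al. [14] proved Hölder estimates for approximate solutions of vector problems.

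The work closest to ours is that of Anh, Duoc and Thuy [1]. Their Theorem 4.4 states that the Benson weakly efficient solution mapping is nonempty-valued and continuous if $E=k_0+K$ with $k_0\in\operatorname{int}K$, the feasible set is fixed, compact and arcwise connected, and the objective is $K$-continuous, naturally arcwise connected $K$-quasiconvex and nearly $E$-subconvexlike. To our knowledge, the stability results above provide sufficient conditions and do not identify the improvement sets for which such a theorem is true.

This paper addresses that question for compact feasible sets and $K$-continuous objectives. First, we determine the improvement sets for which solutions always exist (Theorem 3.1). Next, we introduce the contact modulus $\kappa_E$ of an arbitrary improvement set. If it is positive, the solution mapping is continuous for radially $K$-convexlike objectives and continuously varying constraints. If it takes a negative value, continuity fails for a linear objective (Theorem 4.1). This contains [1, Theorem 4.4] and removes its subconvexlikeness assumption. For convex problems we then prove that positivity of $\kappa_E$ is equivalent to a uniform Lipschitz estimate, with best constant $1/\kappa_E$ (Theorem 4.2).

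Finally, we characterize continuity when $E$ is convex, contained in $K$, or planar. When $\operatorname{cl}E\subset\operatorname{int}K$, we also replace convexlikeness by a local-global property. One case remains open: when $\kappa_E$ is nonnegative but vanishes somewhere, we do not characterize continuity for general $E$ in dimension three or more.

## 2. PRELIMINARIES

Let $\mathbb X,\mathbb W$ be normed spaces and let $\mathbb Y\ne\{0\}$ be a real locally convex space. Let $K\subset\mathbb Y$ be a pointed closed convex cone with nonempty interior, and let $K^*$ be its positive polar cone. We write $y\le y'$ if $y'-y\in K$. Fix $k\in\operatorname{int}K$ and consider the order-unit norm
$$\|y\|:=\inf\{t>0:-tk\le y\le tk\}.$$

A mapping $f$ is *$K$-lower semicontinuous* at $x_0$ if, for each $\varepsilon>0$, $f(x)\ge f(x_0)-\varepsilon k$ for $x$ near $x_0$. It is *$K$-continuous* if $f$ and $-f$ are $K$-lower semicontinuous. This agrees with [1, Definition 2.2], since $-\varepsilon k+\operatorname{int}K$ is a neighborhood of $0$ and every neighborhood of $0$ contains some $-\varepsilon k$. Thus $K$-continuity is continuity for $\|\cdot\|$. Upper and lower semicontinuity (usc, lsc) of set-valued mappings have their usual meaning [1, Definition 2.1].

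**Definition 2.1.** A nonempty set $E\subset\mathbb Y$ is an *improvement set* if $0\notin E$ and $E+K=E$. We call it *strictly co-radiant* if $\lambda\operatorname{cl}E\subset\operatorname{int}E$ for all $\lambda>1$.

Throughout, $E$ is an improvement set. We use the scalarizing function of Gerth and Weidner [15] in the form
$$\varphi(y):=\sup\{t\in\mathbb R:y-tk\in E\}.$$

**Lemma 2.1.** *The function $\varphi$ is finite, nondecreasing and $1$-Lipschitz for $\|\cdot\|$. Moreover, $\varphi(y+tk)=\varphi(y)+t$, $\varphi(0)\le0$, and*
$$\operatorname{int}E=E+\operatorname{int}K=\{\varphi>0\},\qquad \operatorname{cl}E=\{\varphi\ge0\}.$$

*Proof.* Since $k\in\operatorname{int}K$, $E\neq\emptyset$ and $E\cap(-K)=\emptyset$, the function is finite and $\varphi(0)\le0$. Monotonicity and the translation rule are immediate, and together they give the Lipschitz property.

If $\varphi(y)>0$, then $y\in E+\operatorname{int}K\subset\operatorname{int}E$. If $y\in\operatorname{int}E$, then $y-tk\in E$ for some $t>0$. Finally, $\varphi(y)\ge0$ gives $y+tk\in E$ for all $t>0$, so $y\in\operatorname{cl}E$. The converse follows from continuity. □

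In particular, $E$ is strictly co-radiant if and only if
$$\varphi(y)\le0,\ \ 0<\theta<1\quad\Longrightarrow\quad\varphi(\theta y)<0.\tag{2.1}$$

**Definition 2.2.** [1] Let $f:A\to\mathbb Y$. A point $x\in A$ is a *Benson weakly efficient solution*, written $x\in\mathrm{WBEff}(A,f)$, if
$$\operatorname{cl}(\operatorname{cone}(f(A)-f(x)+E))\cap(-\operatorname{int}K)=\emptyset.$$

The set $-\operatorname{int}K$ is open, is invariant under positive multiples, and omits $0$. Hence it meets the closed conic hull of a set exactly when it meets the set. By Lemma 2.1,
$$x\in\mathrm{WBEff}(A,f)\iff\varphi(f(x)-f(u))\le0\quad\text{for all }u\in A.\tag{2.2}$$
The sets $\operatorname{int}E$, $\operatorname{cl}E$ and $\operatorname{int}K$ are the same in the original topology and in the norm topology, and $K$ is closed in both. From now on $\mathbb Y$ carries the norm $\|\cdot\|$.

**Definition 2.3.** A mapping $f:A\to\mathbb Y$ is

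(a) *naturally arcwise connected $K$-quasiconvex* if any $x,u\in A$ are joined by a continuous $\Gamma:[0,1]\to A$ such that, for each $t\in(0,1)$, some $s\in(0,1)$ satisfies $f(\Gamma(t))\le(1-s)f(x)+sf(u)$;

(b) *radially $K$-convexlike* if, for all $x,u\in A$ and each neighborhood $U$ of $x$, there is $s_0\in(0,1]$ such that
$$(1-s)f(x)+sf(u)\in f(A\cap U)+K\quad\text{for all }s\in[0,s_0].$$

In [1, Definition 2.5], condition (a) is also imposed at $t=0,1$. That would force $f$ to be constant, so we use the weaker form. It includes arcwise connected $K$-convex mappings and $K$-convex mappings on convex sets. Natural quasiconvexity and its comparison with convexlikeness go back to Tanaka [16].

**Lemma 2.2.** *Let $A$ be compact and let $f$ be $K$-continuous on $A$.*

(a) *If $f$ is naturally arcwise connected $K$-quasiconvex, then it is radially $K$-convexlike.*

(b) *If $f$ is radially $K$-convexlike, then $f(A)+K$ is convex.*

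*Proof.* (a) Given $x,u,U$ and the arc $\Gamma$, choose $\tau\in(0,1)$ with $\Gamma([0,\tau])\subset U$. For $t\in[0,\tau]$, the set
$$I(t):=\{s\in[0,1]:f(\Gamma(t))\le(1-s)f(x)+sf(u)\}$$
is a nonempty interval. The mapping $I$ has a closed graph, and $0\in I(0)$.

Take $s_0\in I(\tau)\cap(0,1)$ and $s\in[0,s_0]$. The closed sets $\{t:I(t)\cap[0,s]\ne\emptyset\}$ and $\{t:I(t)\cap[s,1]\ne\emptyset\}$ cover $[0,\tau]$ and contain $0$ and $\tau$, respectively. They therefore have a common point $t$, and then $s\in I(t)$.

(b) The set $M:=f(A)+K$ is closed. For $y_0,y_1\in M$, let $[y_0,y]$ be the longest initial part of $[y_0,y_1]$ contained in $M$. Choose $x,u\in A$ with $f(x)\le y$ and $f(u)\le y_1$. Then $(1-s)y+sy_1\in M$ for small $s>0$, so $y=y_1$. □

## 3. EXISTENCE OF SOLUTIONS VIA IMPROVEMENT SETS

Continuity is of interest only if solutions exist, so we begin with the exact condition for existence.

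**Theorem 3.1.** *The following statements are equivalent:*

(i) *there is $\ell\in K^*\setminus\{0\}$ with $\ell\ge0$ on $E$;*

(ii) *$\mathrm{WBEff}(A,f)\ne\emptyset$ whenever $A\neq\emptyset$ is compact and $f$ is $K$-lower semicontinuous;*

(iii) *$\mathrm{WBEff}(A,f)\ne\emptyset$ whenever $A$ is a simplex and $f$ is linear.*

*Proof.* Under (i), $\ell>0$ on $\operatorname{int}E$. Hence every minimizer of the lower semicontinuous function $\ell\circ f$ satisfies (2.2). This proves (ii), which contains (iii).

Assume (iii). Suppose that $0=\sum_{i=1}^m\lambda_ie_i$ is a convex combination of points $e_i\in\operatorname{int}E$. Put
$$A:=\Big\{w\in\mathbb R^m_+:\sum_iw_i=m\Big\},\qquad f(w):=\sum_iw_ie_i.$$
Each $w\in A$ has a coordinate $w_i\ge1$. Subtracting the $i$th unit vector and adding $\lambda$ gives $w'\in A$ with $f(w)-f(w')=e_i\in\operatorname{int}E$. So there is no solution, a contradiction.

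Consequently, some continuous linear $\ell$ is positive on the open convex set $\operatorname{conv}(\operatorname{int}E)$. Then $\ell\ge0$ on $E$, and $E+K=E$ gives $\ell\in K^*$. □

**Remark 3.1.** The implication (i)$\Rightarrow$(ii) is the usual scalarization argument; see [1, 3, 12]. In [1, Theorem 3.1], only $E\cap(-\operatorname{int}K)=\emptyset$ is assumed, but the proof separates $E$ from $-K$. The set $E=\mathbb R^2\setminus(-\mathbb R^2_+)$ shows that (i) has to be added when $E$ is not convex.

## 4. CONTINUITY AND LIPSCHITZ CONTINUITY OF SOLUTION MAPPINGS

Let $P\subset\mathbb W$ be nonempty. We consider the problem
$$\text{(PVOP)}\qquad\min f(x,p)\quad\text{subject to}\quad x\in A(p),$$
with solution mapping $S(p):=\mathrm{WBEff}(A(p),f(\cdot,p))$. We use the following assumptions:

- (A1) $A:P\rightrightarrows\mathbb X$ is continuous with nonempty compact values;
- (A2) $f$ is $K$-continuous on the graph of $A$;
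- (A3) $f(\cdot,p)$ is radially $K$-convexlike on $A(p)$ for every $p\in P$.

Under (A1) and (A2), set
$$g(x,p):=\max_{u\in A(p)}\varphi(f(x,p)-f(u,p)).$$
Then $S(p)=\{x\in A(p):g(x,p)\le0\}$. We call $x\in S(p)$ *accessible* if it lies in the closure of $\{x'\in A(p):g(x',p)<0\}$.

**Lemma 4.1.** *Assume* (A1) *and* (A2).

(a) *$S$ is usc with compact, possibly empty, values. It is lsc at $p$ if every point of $S(p)$ is accessible.*

(b) *Assume also* (A3). *Let $x\in S(p)$ and $N:=f(x,p)-f(A(p),p)$. If there are $z\in\operatorname{conv}N$ and $t_n\downarrow0$ with $\max_{y\in N}\varphi(y-t_nz)<0$, then $x$ is accessible.*

*Proof.* (a) By Berge's maximum theorem [17], $g$ is continuous on the graph of $A$. In particular, $S(p)$ is compact. If $p_n\to p$ and $x_n\in S(p_n)$, then a subsequence converges to a point of $A(p)$, and this point lies in $S(p)$. So $S$ is usc.

If an open set $U$ contains an accessible point of $S(p)$, it contains some $x'\in A(p)$ with $g(x',p)<0$. For $p_n\to p$, choose $x_n\in A(p_n)$ with $x_n\to x'$. Then $x_n\in S(p_n)\cap U$ for large $n$.

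(b) We omit $p$. By Lemma 2.2(b), $z\le f(x)-f(u)$ for some $u\in A$. Let $U$ be a neighborhood of $x$. For large $n$, (A3) gives $x'\in A\cap U$ with
$$f(x')\le(1-t_n)f(x)+t_nf(u)\le f(x)-t_nz.$$
Hence $g(x')\le\max_{y\in N}\varphi(y-t_nz)<0$. □

A *linear test problem* is an instance of (PVOP) in which $P=[0,1]$, $A$ is a fixed nonempty compact convex set in a finite-dimensional space, and $f(x,p)=f_0(x)+pf_1(x)$ with $f_0,f_1$ linear.

**Definition 4.1.** The set $E$ is *stable* if $S$ is nonempty-valued and continuous for every problem satisfying (A1)–(A3). It is *linearly stable* if $S$ is lsc for every linear test problem.

Every stable set is linearly stable. The weaker property already restricts the shape of $E$.

**Proposition 4.1.** *If $E$ is linearly stable, then it is strictly co-radiant and satisfies Theorem 3.1*(i).

*Proof.* Let $A$ be a simplex, let $f_1$ be linear, and put $f(x,p)=pf_1(x)$. The set $\{p:S(p)\ne\emptyset\}$ contains $0$. It is open because $S$ is lsc, and closed because $S$ is usc. So it contains $1$, and Theorem 3.1(iii) holds.

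Next, let $\Omega:=\{y:\varphi\le0\text{ on }[0,y]\}$. This set is closed and contains $-K$. We claim that
$$y\in\Omega,\ \ 0<\theta<1\quad\Longrightarrow\quad\varphi(\theta y)<0.\tag{4.1}$$
Take $A=[0,1]$ and $f(x,p)=-x(y+pk)$, so that $0\in S(0)$. If $\varphi(\theta y)\ge0$, then for $p>0$ and $x\le1-\theta$,
$$\varphi\big(f(x,p)-f(x+\theta,p)\big)=\varphi(\theta y)+\theta p>0.$$
Thus $S(p)\subset(1-\theta,1]$, contrary to lower semicontinuity. This proves (4.1). Taking $y=0$ gives $\varphi(0)<0$.

To obtain (2.1), it remains to show that $\varphi(y)\le0$ implies $y\in\Omega$. Let $t_0$ be the largest $t\le0$ with $y+tk\in\Omega$, and suppose that $t_0<0$. Then $\varphi(y+t_0k)<0$. By (4.1), $\varphi$ is negative on the whole compact segment $[0,y+t_0k]$. Hence $y+tk\in\Omega$ for $t$ slightly larger than $t_0$, a contradiction. □

Strict co-radiance lets each point of $\operatorname{bd}E$ leave $\operatorname{cl}E$ along its own ray. Lemma 4.1(b) asks for one direction that works for many points at once. The next definition measures whether such a direction exists.

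Call a subspace $V\subset\mathbb Y$ *admissible* if $V=\mathbb Y$ when $\dim\mathbb Y<\infty$, and if $V$ is finite-dimensional and contains $k$ otherwise.

**Definition 4.2.** A *contact system* of $E$ consists of an admissible subspace $V$ with an inner product, closed Euclidean balls $B_1,\dots,B_m\subset V$ of positive radii, and points $e_i\in B_i\cap\operatorname{cl}E$, such that
$$\operatorname{conv}(B_1\cup\dots\cup B_m)\cap\operatorname{int}E=\emptyset.$$

We write $|\cdot|$ for the Euclidean norm of $V$, and $a_i$ for the center of $B_i$. Since $B_i$ misses $e_i+\operatorname{int}K$, the point $e_i$ lies on its boundary sphere, and $\langle e_i-a_i,\cdot\rangle\ge0$ on $V\cap K$. As $k$ is interior to $V\cap K$ in $V$, we have $\langle e_i-a_i,k\rangle>0$. The *normal* at $e_i$ is
$$\ell_i:=\frac{\langle e_i-a_i,\cdot\rangle}{\langle e_i-a_i,k\rangle}.$$
It satisfies
$$\ell_i(k)=1,\qquad\ell_i\ge0\text{ on }V\cap K,\qquad|\ell_i(y)|\le\|y\|\text{ on }V.\tag{4.2}$$
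Shrinking $B_i$ homothetically towards $e_i$ changes neither $e_i$ nor $\ell_i$.

The *size* of the system is $\operatorname{diam}\{0,e_1,\dots,e_m\}$, measured in $\|\cdot\|$. Its *value* is the value of the matrix game $(\ell_i(e_j))$:
$$\max_{y\in\operatorname{conv}\{e_1,\dots,e_m\}}\ \min_i\ell_i(y)=\min_{\lambda\ge0,\ \sum\lambda_i=1}\ \max_j\sum_i\lambda_i\ell_i(e_j).\tag{4.3}$$
The equality is von Neumann's minimax theorem.

**Definition 4.3.** For $\rho>0$, the *contact modulus* $\kappa_E(\rho)$ is the infimum of the values of all contact systems of size less than $\rho$, with $\inf\emptyset=+\infty$.

The following lemma is the main step. Its proof combines a maximal-step argument in the spirit of Ekeland [18] with an estimate for a maximum function in the spirit of Danskin [19]. The smoothness comes from adding a small ball, so no regularity of $E$ is needed.

**Lemma 4.2.** *Let $0<\rho'<\rho$ and $0<\gamma<\kappa_E(\rho)$. There is $\delta\in(0,1]$ with the following property. Let $N\subset\mathbb Y$ be a compact set such that $0\in N$, $N-K$ is convex, $\operatorname{diam}N\le\rho'$, and $\varphi\le0$ on $N$. Then for every $t\in(0,\delta]$ there is $z\in N$ with*
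$$\varphi(y-tz)\le-\gamma t\quad\text{for all }y\in N.$$

*Proof.* Choose $\gamma<\gamma_1<\gamma_2<\kappa_E(\rho)$. Take $\delta\in(0,1]$ so small that $\beta:=(2+\rho'+\gamma)\delta$ satisfies
$$\rho'+2\beta<\rho,\qquad\gamma_2-\beta\ge\gamma_1.$$
Fix $t,r\in(0,\delta]$. Let $D$ be the convex hull of a finite $r$-net of $N$ that lies in $N$ and contains $0$. Then $D\subset N-K$, $\operatorname{diam}D\le\rho'$, and $\varphi\le0$ on $D$.

Take an admissible $V\supset D$ with an inner product. Let $B\subset V$ be a Euclidean ball centered at $0$, small enough that $\|b\|\le r$ on $B$. Put
$$G(v):=\max\{\varphi(y+b-v):y\in D,\ b\in B\},$$
$$\Sigma:=\{(s,v):0\le s\le t,\ v\in sD,\ G(v)\le r-\gamma s\}.$$
The set $\Sigma$ is compact and contains $(0,0)$. Choose $(s,v)\in\Sigma$ with $s$ maximal. We show that $s=t$.

Suppose that $s<t$. Then $c:=G(v)=r-\gamma s$. Indeed, otherwise $(s+\tau,v)\in\Sigma$ for small $\tau>0$, because $sD\subset(s+\tau)D$.

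*Step 1: a common direction.* Let
$$T:=\{(y,b)\in D\times B:\varphi(y+b-v)=c\}.$$
For $(y,b)\in T$, the point $e:=y+b-v-ck$ satisfies $\varphi(e)=0$ and
$$\|e-y\|\le r+\rho'\delta+(1+\gamma)\delta\le\beta.$$
It belongs to the ball $y+B-v-ck$. All these balls lie in the convex set $D+B-v-ck$, on which $\varphi\le0$.

Therefore any finitely many pairs $(y_i,b_i)\in T$ define a contact system. Its size is at most $\rho'+2\beta<\rho$, and its normals are $\ell_{b_i}=\langle b_i,\cdot\rangle/\langle b_i,k\rangle$. So there are convex weights $w_j$ with $\ell_{b_i}(\sum_jw_je_j)\ge\gamma_2$ for all $i$. By (4.2), the point $\sum_jw_jy_j\in D$ satisfies $\ell_{b_i}(\sum_jw_jy_j)\ge\gamma_1$ for all $i$.

Since $D$ is compact, the finite intersection property gives $z\in D$ with $\ell_b(z)\ge\gamma_1$ for all $(y,b)\in T$. With $d:=z-\gamma k$, we obtain
$$\langle b,d\rangle>0\quad\text{for all }(y,b)\in T.\tag{4.4}$$

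*Step 2: descent.* We claim that $G(v+\tau z)\le c-\gamma\tau$ for small $\tau>0$. Otherwise there are $\tau_n\downarrow0$ and $(y_n,b_n)\to(y,b)$ in $D\times B$ with
$$\varphi\big(y_n+(b_n-\tau_nd)-v\big)>c.\tag{4.5}$$
Passing to the limit gives $(y,b)\in T$. By (4.4), for large $n$,
$$|b_n-\tau_nd|^2=|b_n|^2-2\tau_n\langle b_n,d\rangle+\tau_n^2|d|^2<|b_n|^2.$$
Hence $b_n-\tau_nd\in B$, and (4.5) contradicts $G(v)=c$.

Since $v+\tau z\in(s+\tau)D$, the claim gives $(s+\tau,v+\tau z)\in\Sigma$ for small $\tau>0$. This contradicts the maximality of $s$. Thus $s=t$.

*Step 3: passage to the limit.* We now have $v=tz'$ with $z'\in D$. Choose $z_r\in N$ with $z'\le z_r$. Every point of $N$ is within distance $r$ of $D$, so
$$\varphi(y-tz_r)\le G(v)+r\le2r-\gamma t\quad\text{for all }y\in N.$$
Any cluster point of $z_r$ as $r\downarrow0$ has the required property. □

For the converse statements, we turn a contact system into a test problem. Put $\operatorname{osc}f:=\sup_{x,u\in A}\|f(x)-f(u)\|$.

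**Lemma 4.3.** *Let $E$ be strictly co-radiant. Suppose that it has a contact system of size less than $\rho$ and value less than $\eta\in\mathbb R$. Then there are a linear test problem and $M>0$ such that*
$$\operatorname{diam}A=1,\qquad0\in S(0),\qquad\operatorname{osc}f_0<\rho,\qquad\operatorname{osc}f_1=1,$$
*and*
$$p(1-\|x\|)\le\eta\|x\|+M(\|x\|+p)^2\quad\text{for all }p\in[0,1],\ x\in S(p).\tag{4.6}$$

*Proof.* Shrink the balls so that $Q:=\operatorname{conv}\bigcup_iB_i$ satisfies $\operatorname{diam}(\{0\}\cup Q)<\rho$ and $\min_i\ell_i(q)\le\eta$ for all $q\in Q$. Equip $\mathbb R\times V$ with the norm $\max\{|s|,\|y\|/\rho\}$, and set
$$A:=\{(s,sq):0\le s\le1,\ q\in Q\},\qquad f((s,y),p):=-y-psk.$$
Then $A$ is compact and convex, $\|(s,sq)\|=s$, and the assertions on the diameter and the oscillations hold. By (2.1) and $\varphi(0)\le0$, we have $\varphi(sq)\le0$ for $s\in[0,1]$ and $q\in Q$. Hence $0\in S(0)$.

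Let $x=(s,sq)\in S(p)$ and $v:=sq-p(1-s)k$. Comparing $x$ with the points $(1,q')$ gives $q'-v\notin\operatorname{int}E$ for all $q'\in Q$.

It follows that $e_i+v$ is not an interior point of $B_i$. Otherwise $q':=e_i+v+\varepsilon k$ would lie in $Q$ for small $\varepsilon>0$, while $q'-v\in\operatorname{int}E$. Thus $|e_i-a_i+v|\ge|e_i-a_i|$, that is,
$$2\langle e_i-a_i,v\rangle\ge-|v|^2.$$
Consequently, $\ell_i(v)\ge-M(s+p)^2$ for all $i$, with $M$ independent of $x$ and $p$. Choosing $i$ with $\ell_i(q)\le\eta$ gives $\ell_i(v)\le\eta s-p(1-s)$, and (4.6) follows. □

We can now prove the continuity theorem.

**Theorem 4.1.** *Let $E$ be an arbitrary improvement set.*

(a) *If $\kappa_E(\rho)>0$ for all $\rho>0$, then $S$ is nonempty-valued and continuous for every problem satisfying* (A1)–(A3).

(b) *If $\kappa_E(\rho)<0$ for some $\rho>0$, then $S$ fails to be lsc for some linear test problem.*

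*Proof.* (a) Let $x\in S(p)$ and $N:=f(x,p)-f(A(p),p)$. This set is compact and contains $0$, and $\varphi\le0$ on it. By Lemma 2.2(b), $N-K$ is convex.

Lemma 4.2 gives $\gamma>0$, $t_n\downarrow0$ and $z_n\in N$ with $\varphi(y-t_nz_n)\le-\gamma t_n$ for all $y\in N$. We may assume that $z_n\to z\in N$. For large $n$,
$$\max_{y\in N}\varphi(y-t_nz)\le-t_n(\gamma-\|z_n-z\|)<0.$$
By Lemma 4.1, $x$ is accessible and $S$ is continuous. In particular, $E$ is linearly stable. Nonemptiness then follows from Proposition 4.1 and Theorem 3.1.

(b) Suppose that $E$ is linearly stable. It is then strictly co-radiant, so Lemma 4.3 applies with some $\eta<0$. Every $x\in S(p)$ satisfies
$$p(1-\|x\|)+|\eta|\,\|x\|\le M(\|x\|+p)^2.$$
This is impossible when $p>0$ and $\|x\|+p$ is small. Since $0\in S(0)$, the mapping $S$ is not lsc at $0$, a contradiction. □

For convex data, the contact modulus gives the exact rate. We call $(A,f,h)$ a *convex $\rho$-triple* if $A$ is a nonempty compact convex subset of a normed space, and $f,h:A\to\mathbb Y$ are $K$-convex and $K$-continuous with oscillations less than $\rho$. Let $H$ denote the Hausdorff distance.

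**Theorem 4.2.** *For an arbitrary improvement set $E$, the following statements are equivalent:*

(i) *$\kappa_E(\rho)>0$ for all $\rho>0$;*

(ii) *for each $\rho>0$ there is $L\ge0$ such that every convex $\rho$-triple has nonempty solution sets and satisfies*
$$H\big(\mathrm{WBEff}(A,f),\mathrm{WBEff}(A,h)\big)\le L\,\operatorname{diam}(A)\,\operatorname{osc}(f-h).\tag{4.7}$$

*In this case the least such constant is $L=1/\kappa_E(\rho)$, where $1/\infty=0$.*

*Proof.* Assume (i). The solution sets are nonempty by Theorem 4.1. Choose $\rho'\in(0,\rho)$ bounding both oscillations, and take $\gamma$ and $\delta$ as in Lemma 4.2. Put $\varepsilon:=\operatorname{osc}(f-h)$. If $\varepsilon=0$, the two solution sets coincide.

Suppose that $0<\varepsilon\le\gamma\delta$, and let $t:=\varepsilon/\gamma$. For $x\in\mathrm{WBEff}(A,f)$, apply Lemma 4.2 to $N=f(x)-f(A)$. We obtain $z=f(x)-f(x_1)$ with $x_1\in A$. The point $x':=(1-t)x+tx_1$ satisfies $f(x')\le f(x)-tz$. Hence, for all $u\in A$,
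$$\varphi(h(x')-h(u))\le\varphi(f(x')-f(u))+\varepsilon\le-\gamma t+\varepsilon=0.$$
So $x'\in\mathrm{WBEff}(A,h)$ and $\|x'-x\|\le\varepsilon\operatorname{diam}(A)/\gamma$. By symmetry, (4.7) holds with $L=1/\gamma$.

For general $\varepsilon$, subdivide the segment from $f$ to $h$. Its members are $K$-convex and have oscillation at most $\rho'$, so the triangle inequality for $H$ gives the same estimate. Letting $\gamma\uparrow\kappa_E(\rho)$ proves (ii) with $L=1/\kappa_E(\rho)$.

Assume (ii). Then $E$ is linearly stable, and hence strictly co-radiant. Let $L$ be valid for $\rho$. Consider a contact system of size less than $\rho$ and any $\eta$ larger than its value. In the problem of Lemma 4.3, estimate (4.7) gives $x_p\in S(p)$ with $\|x_p\|\le Lp$ for small $p>0$. Dividing (4.6) by $p$ and letting $p\downarrow0$, we get
$$1\le L\max\{\eta,0\}.$$
So if such a system exists, then $L>0$ and its value is at least $1/L$. Therefore $\kappa_E(\rho)>0$ and $L\ge1/\kappa_E(\rho)$. □

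**Remark 4.1.** If $E\subset\varepsilon k+K$ with $\varepsilon>0$, then (4.2) gives $\ell_i(e_j)\ge\varepsilon$ in every contact system. Hence $\kappa_E\ge\varepsilon$, whether or not $E$ is convex.

Taking $k=k_0$ and $E=k_0+K$, and using Lemma 2.2(a), we recover Theorem 4.4 and Corollary 4.1 of [1]. No subconvexlikeness assumption is needed, and the feasible set may vary. For $\mathbb Y=\mathbb R$, $k=1$ and $E=[\varepsilon,\infty)$, inequality (4.7) is an estimate of Attouch–Wets type [13].

The next example computes the modulus for a family of nonconvex sets that are not contained in $K$.

**Example 4.1.** Let $\mathbb Y=\mathbb R^n$ with $n\ge2$, $K=\mathbb R^n_+$ and $k=(1,\dots,1)$. Let $\pi_1,\dots,\pi_n$ be the coordinate functionals and put $\sigma:=\frac1n\sum_j\pi_j$. For $0<a<n$, define
$$E_a:=\Big\{y:\sum_j\pi_j(y)\ge a,\ \ \max_j\pi_j(y)\ge1\Big\}.$$
An improvement must thus gain at least $a$ in total and at least $1$ in some criterion. We show that
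$$\kappa_{E_a}(\rho)=\frac{a-n+2}{2}\quad\text{for all large }\rho.\tag{4.8}$$

*Lower bound.* Let $e$ be a contact point with normal $\ell$, and let $\pi_j(e)\ge1$. The ball at $e$ misses the interior of the polyhedron $\{\pi_j\ge1,\ \sigma\ge a/n\}$, so $\ell$ is minimized over this polyhedron at $e$. By Farkas' lemma,
$$\ell=\theta\pi_j+(1-\theta)\sigma,\qquad\theta\in[0,1],\qquad\theta(\pi_j(e)-1)=0.$$
If $\theta>0$, then $\ell$ determines $j$. Hence $j$ is the only index with $\pi_j(e)\ge1$, so $\pi_j(e)=1$ and $e\le k$.

Now let $\bar\ell=\sum_jc_j\pi_j$ be a convex combination of the normals of a contact system. If $\bar\ell=\sigma$, then $\bar\ell\ge a/n\ge1-(n-a)/2$ at every contact point. Otherwise, choose $j$ with $c_j$ maximal. Then $c_j>1/n$, so some contact point satisfies $e\le k$ and $\pi_j(e)=1$. Since $c_l\le1/2$ for $l\ne j$,
$$\bar\ell(e)=1-\sum_{l\ne j}c_l(1-\pi_l(e))\ge1-\frac{n-a}{2}.$$
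By (4.3), every value is at least $(a-n+2)/2$.

*Upper bound.* For small $\varepsilon>0$, put $b:=a-n+1+(n-2)\varepsilon<1$ and
$$e_1:=(1,b,1-\varepsilon,\dots,1-\varepsilon),\qquad e_2:=(b,1,1-\varepsilon,\dots,1-\varepsilon).$$
These points of $E_a$ lie in the relative interiors of two facets of the convex set $k-K$, which misses $\operatorname{int}E_a$. Small balls inside $k-K$ give a contact system with normals $\pi_1,\pi_2$ and value $(1+b)/2$. Letting $\varepsilon\downarrow0$ proves (4.8).

Thus $E_a$ is stable, with the Lipschitz estimate (4.7), if $a>n-2$. It is not linearly stable if $a<n-2$. Every $E_a$ is strictly co-radiant and lies in $\{\sigma\ge0\}$. So the necessary conditions of Proposition 4.1 are not sufficient when $n\ge3$.

## 5. APPLICATION TO CO-RADIANT SETS

We now characterize stability, including the borderline case, for three classes of improvement sets. The first step needs no convexity of the problem. It is related to the classical link, due to Zang and Avriel [20], between local-global properties and lower semicontinuity of level sets.

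**Theorem 5.1.** *Assume* (A1) *and* (A2), *and let $C\supset K$ be a convex cone such that*

(i) *$\operatorname{cl}E+C\subset\operatorname{cl}E\subset\operatorname{int}C$;*

(ii) *local weak $C$-minimizers are global: if $x,u\in A(p)$ and $f(x,p)-f(u,p)\in\operatorname{int}C$, then every neighborhood of $x$ contains some $x'\in A(p)$ with $f(x,p)-f(x',p)\in\operatorname{int}C$.*

*Then $S$ is nonempty-valued and continuous on $P$.*

*Proof.* Since $\operatorname{cl}E\ne\mathbb Y$, we have $C\ne\mathbb Y$. So some nonzero continuous linear functional is nonnegative on $C$, and Theorem 3.1 gives nonemptiness.

For $y\in\mathbb Y$ and $c\in C$, we have $y-\varphi(y)k+c\in\operatorname{cl}E$. Hence $\varphi(y+c)\ge\varphi(y)$.

Let $x\in S(p)$. If $g(x,p)<0$, then $x$ is accessible. If $g(x,p)=0$, then $f(x,p)-f(u,p)\in\operatorname{cl}E\subset\operatorname{int}C$ for some $u\in A(p)$. By (ii), there are points $x'$ arbitrarily close to $x$ such that $f(x,p)-f(x',p)-\varepsilon k\in C$ for some $\varepsilon>0$ depending on $x'$. Then $g(x',p)\le-\varepsilon<0$, so $x$ is again accessible. Lemma 4.1(a) completes the proof. □

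**Example 5.1.** Let $C=K=\mathbb R^2_+$, $A=\{x\in[0,2]^2:|x|\ge1\}$ and $f(x,p)=2^px$. If $x,u\in A$ and $x-u\in\operatorname{int}K$, then $x\in\operatorname{int}K$ and $|x|>1$. So $x'=(1-t)x$ verifies (ii) for small $t>0$. Hence $S$ is continuous whenever $\operatorname{cl}E\subset\operatorname{int}K$, in particular for $E=k_0+K$. Here $f(A,p)+K$ is not convex, so by Lemma 2.2 the hypotheses of [1, Theorem 4.4] fail.

Let $C_E:=\{c:\operatorname{cl}E+tc\subset\operatorname{cl}E\text{ for all }t\ge0\}$ be the recession cone of $\operatorname{cl}E$. It is a convex cone containing $K$.

**Corollary 5.1.** *Assume that $E$ is convex or that $E\subset K$. Then the following statements are equivalent:*

(i) *$E$ is stable;*

(ii) *$E$ is linearly stable;*

(iii) *$E$ is strictly co-radiant;*

(iv) *$\operatorname{cl}E\subset\operatorname{int}C_E$.*

*If $\dim\mathbb Y<\infty$, they are also equivalent to the statements of Theorem 4.2.*

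*Proof.* We already know that (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii). Then $\operatorname{cl}E\subset C_E$. This is clear if $E\subset K$. If $E$ is convex, it follows from
$$e+te'=(1+t)\Big(\frac{e}{1+t}+\frac{te'}{1+t}\Big)\in\operatorname{cl}E\qquad(e,e'\in\operatorname{cl}E,\ t\ge0).$$
Hence $\operatorname{cl}E\subset\frac12\operatorname{int}E\subset\operatorname{int}C_E$, which is (iv).

Assume (iv). Under (A3), each neighborhood of $x$ contains a feasible $x'$ with
$$f(x,p)-f(x',p)\in s\big(f(x,p)-f(u,p)\big)+K$$
for some $s>0$. So Theorem 5.1 applies with $C=C_E$ and gives (i).

Finally, let $\dim\mathbb Y<\infty$ and assume (iv). For each $\rho$, the compact set $\{e\in\operatorname{cl}E:\|e\|\le\rho\}$ lies in $\varepsilon k+\operatorname{int}C_E$ for some $\varepsilon>0$. In a contact system, $B_i$ misses $e_i+\operatorname{int}C_E\subset\operatorname{int}E$, so $\ell_i\ge0$ on $\operatorname{int}C_E$. If the size is less than $\rho$, then $\ell_i(e_j)\ge\varepsilon$ for all $i,j$. Hence $\kappa_E(\rho)\ge\varepsilon$. The converse is Theorem 4.1(a). □

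In the plane, no additional assumption on $E$ is needed.

**Theorem 5.2.** *Let $\dim\mathbb Y=2$. The following statements are equivalent:*

(i) *$E$ is stable;*

(ii) *$E$ is linearly stable;*

(iii) *$E$ is strictly co-radiant, and some $\ell\in K^*\setminus\{0\}$ is nonnegative on $E$.*

*Proof.* By Proposition 4.1, only (iii)$\Rightarrow$(i) remains. Nonemptiness follows from Theorem 3.1. Normalize $\ell(k)=1$, and choose a nonzero linear functional $\xi$ with $\xi(k)=0$. Strict co-radiance gives $\ell>0$ on $\operatorname{cl}E$.

Let $x\in S(p)$ and put
$$D:=\operatorname{conv}\big(f(x,p)-f(A(p),p)\big),\qquad T:=D\cap\operatorname{cl}E,\qquad D_+:=\{y\in D:\ell(y)>0\}.$$
The set $D$ is compact, and $\varphi\le0$ on $D$ by Lemma 2.2(b). If $T=\emptyset$, then $g(x,p)<0$. So assume that $T\ne\emptyset$, and note that $T\subset D_+$. By Lemma 4.1, it suffices to find $z\in D$ such that $\varphi(y-tz)<0$ for all $y\in D$ and all small $t>0$.

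If $\xi(z)=0$ for some $z\in D_+$, then $z$ is a positive multiple of $k$ and has this property. Otherwise, since $D_+$ is convex, we may assume that $\xi>0$ on $D_+$. Put $\omega:=\ell/\xi$ on $D_+$.

There are $z\in D_+$ and a compact neighborhood $T'\subset D_+$ of $T$ in $D$ such that $\omega\le\omega(z)$ on $T'$. Indeed, take any $z\in D_+$ with $\omega(z)>\max_T\omega$ if one exists, and a maximizer of $\omega$ on $T$ otherwise.

For $y\in T'$, we have $z=\alpha y+\beta k$, where
$$\alpha=\frac{\xi(z)}{\xi(y)}>0,\qquad\beta=\xi(z)\big(\omega(z)-\omega(y)\big)\ge0.$$
The coefficient $\alpha$ is bounded on $T'$. So (2.1) gives
$$\varphi(y-tz)\le\varphi((1-t\alpha)y)<0$$
for all $y\in T'$ and all small $t>0$. On $D\setminus T'$, the function $\varphi$ is bounded above by a negative constant, so $\varphi(y-tz)<0$ there too for small $t$. □

The last example shows that both behaviors occur when the contact modulus vanishes.

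**Example 5.2.** Let $K=\mathbb R^2_+$ and $k=(1,1)$.

(a) Put $\psi(s)=(1-s)^3$ on $[0,2]$ and $\psi(s)=1-s$ elsewhere. The function $\psi$ is continuous and decreasing, and $s+\psi(s)>0$ for all $s$. Hence $E:=\{y:y_2\ge\psi(y_1)\}$ is an improvement set contained in $\{y_1+y_2>0\}$.

The expression $\psi(s)-s\psi'(s)$ equals $(1-s)^2(1+2s)$ on $(0,2)$ and $1$ outside $[0,2]$. It follows that $\psi(\lambda s)<\lambda\psi(s)$ for $\lambda>1$. So $E$ is strictly co-radiant, and it is stable by Theorem 5.2.

A small disc touches $E$ from below at $(1,0)$, which gives a contact system of value $0$. By Theorem 4.1(b), $\kappa_E(\rho)=0$ for $\rho>1$. Thus continuity holds, but statement (ii) of Theorem 4.2 fails.

(b) Let $E:=\{y\in\mathbb R^2_+:y_1+y_2\ge1\}$. All values are nonnegative by (4.2), and a disc touching at $(2,0)$ has value $0$. For $A=[0,1]$ and $f(x,p)=-x(2+p,p)$, we obtain
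$$S(0)=[0,1],\qquad S(p)=\Big[1-\frac1{2+2p},\,1\Big]\quad(0<p\le1).$$
So $S$ is not lsc at $0$.

**Remark 5.1.** Corollary 5.3 of [1] asserts continuity for every convex solid co-radiant set $R\subset K\setminus\{0\}$, with ordering cone $C=\operatorname{cone}R$. Example 5.2(b) satisfies its hypotheses, so an additional condition is needed.

Suppose that $C$ is closed. Then $R$ is an improvement set with respect to $C$, as shown in the proof of [1, Corollary 5.1], and $R\subset C$. By Corollary 5.1 above, the assertion holds for all problems considered there if and only if $\operatorname{cl}R\subset\operatorname{int}C$. Indeed, this inclusion implies (iv), and (iii) gives $\operatorname{cl}R\subset\frac12\operatorname{int}R\subset\operatorname{int}C$.

## REFERENCES

[1] L.Q. Anh, P.T. Duoc, V.T.M. Thuy, Existence and stability to vector optimization problems via improvement sets, J. Appl. Numer. Optim. 5 (2023), 219–235.

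[2] M. Chicco, F. Mignanego, L. Pusillo, S. Tijs, Vector optimization problems via improvement sets, J. Optim. Theory Appl. 150 (2011), 516–529.

[3] C. Gutiérrez, B. Jiménez, V. Novo, Improvement sets and vector optimization, European J. Oper. Res. 223 (2012), 304–311.

[4] C. Gutiérrez, B. Jiménez, V. Novo, A unified approach and optimality conditions for approximate solutions of vector optimization problems, SIAM J. Optim. 17 (2006), 688–710.

[5] K.Q. Zhao, X.M. Yang, E-Benson proper efficiency in vector optimization, Optimization 64 (2015), 739–752.

[6] K.Q. Zhao, X.M. Yang, A unified stability result with perturbations in vector optimization, Optim. Lett. 7 (2013), 1913–1919.

[7] C.S. Lalitha, P. Chatterjee, Stability and scalarization in vector optimization using improvement sets, J. Optim. Theory Appl. 166 (2015), 825–843.

[8] J.Y. Mao, S.H. Wang, Y. Han, The stability of the solution sets for set optimization problems via improvement sets, Optimization 68 (2019), 2171–2193.

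[9] Y. Han, K.Q. Zhao, Stability of optimal points with respect to improvement sets, J. Optim. Theory Appl. 199 (2023), 904–930.

[10] D. Zhou, Z. Peng, Z. Lin, J. Wang, Continuity of the solution set mappings to parametric unified weak vector equilibrium problems via free-disposal sets, RAIRO Oper. Res. 58 (2024), 5301–5308.

[11] Z.Y. Peng, Y. Zeng, T.D. Chuong, S. Yun, X. Yang, Solution stability and well-posedness for classes of parametric set optimization problems, J. Optim. Theory Appl. 208 (2026), Article 17.

[12] Y. Han, Existence of optimal points with respect to improvement sets without compactness assumptions, arXiv:2612.31950, 2026.

[13] H. Attouch, R.J.-B. Wets, Quantitative stability of variational systems: III. ε-approximate solutions, Math. Program. 61 (1993), 197–214.

[14] L.Q. Anh, K.T. Nguyen, T.N. Tam, On Hölder continuity of approximate solution maps to vector equilibrium problems, Turkish J. Math. 41 (2017), 1591–1607.

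[15] C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297–320.

[16] T. Tanaka, Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, J. Optim. Theory Appl. 81 (1994), 355–377.

[17] C. Berge, Topological Spaces, Oliver and Boyd, Edinburgh, 1963.

[18] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[19] J.M. Danskin, The theory of max-min, with applications, SIAM J. Appl. Math. 14 (1966), 641–664.

[20] I. Zang, M. Avriel, On functions whose local minima are global, J. Optim. Theory Appl. 16 (1975), 183–190.
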